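\documentclass[12pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\bx}{\boldsymbol{x}}
\newcommand{\by}{\boldsymbol{y}}
\newcommand{\bz}{\boldsymbol{z}}
\newcommand{\calF}{\mathcal{F}}
\newcommand{\calG}{\mathcal{G}}
\newcommand{\calH}{\mathcal{H}}
\newcommand{\calJ}{\mathcal{J}}
\newcommand{\calP}{\mathcal{P}}
\newcommand{\Tr}{\mathrm{Tr}}
\newcommand{\SPN}{{\sf SPN}}

\begin{document}

\title{A Short Proof of the Risk Bounds for Likelihood-Based Deep Speckle Regression}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In speckle regression the signal multiplies a Gaussian noise, so it can be recovered only from the variance of the observations. Jana (2026) proved that maximum likelihood over deep ReLU networks estimates a hierarchical composition of smooth functions with squared error of order $(\log n/n)^{2\gamma^*/(2\gamma^*+1)}$, where $\gamma^*$ is the dimension-adjusted smoothness. That proof combines concentration of quadratic forms with network approximation and covering results quoted from earlier work.

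We give a short proof that quotes none of these results. Its probabilistic part is one application each of the Markov and Cauchy--Schwarz inequalities. Its approximation part reads a bounded number of digits of the input, and then uses a single ReLU identity both to look up Taylor coefficients and to multiply. The same lemmas give the sparse high-dimensional bound without peeling. The argument works for every level of additive noise, and it yields a lower bound that matches up to a logarithmic factor for well-spread designs.
\end{abstract}

{\it Keywords: Speckle noise, Maximum likelihood, Deep neural networks, Hellinger affinity, Sparsity}

\section{Introduction}

\subsection{Motivation and problem formulation}

Radar, ultrasound and other coherent imaging systems record a signal that has been multiplied by a random interference pattern, called speckle. A standard model is
\begin{equation}\label{eq:model}
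y_i=f^*(\bx_i)\xi_i+\sigma\zeta_i,\qquad i=1,\dots,n.
\end{equation}
Here the features $\bx_i\in\R^d$ are fixed, the variables $\xi_i,\zeta_i$ are independent $N(0,1)$, and $\sigma\ge0$ is known. Since $y_i\sim N(0,f^*(\bx_i)^2+\sigma^2)$, maximum likelihood amounts to minimizing
\begin{equation}\label{eq:loss}
\ell(f)=\frac1n\sum_{i=1}^n\left\{\frac{y_i^2}{f(\bx_i)^2+\sigma^2}+\log\bigl(f(\bx_i)^2+\sigma^2\bigr)\right\}.
\end{equation}

The main theorem of \citet[Theorem 1]{jana} bounds the error of the minimizer of \eqref{eq:loss} over a class of deep neural networks (DNNs). Its proof passes to the case $\sigma=0$ and splits the likelihood difference into four terms. These are handled by the Hanson--Wright inequality, Bernstein's inequality and curvature estimates for the expected loss. The network approximation theorem is taken from \citet{fangu}. We ask the following questions.
\begin{itemize}
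\item Can the likelihood be analyzed without separating its mean from its fluctuations?
\item The loss sees a network at only $n$ points. How much approximation theory is then needed?
\end{itemize}

\subsection{Our contributions}

\begin{enumerate}
\item \textbf{A self-contained proof of the main theorem:} We bound the square root of a likelihood ratio by Markov's inequality. Rounding the signal \emph{upward} makes the discretization error deterministic. The resulting Lemma~\ref{lem:lik} replaces all the concentration and curvature estimates, as well as the reduction to $\sigma=0$.

\item \textbf{A one-page approximation argument:} A grid can be shifted off any $n$ points, after which a network reads their digits exactly. Table lookup and multiplication by a digit are both instances of selecting an entry from a list. This proves the required approximation bound directly (Lemma~\ref{lem:approx}).

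\item \textbf{The sparse bound and a lower bound:} The sparse theorem follows by applying Lemma~\ref{lem:lik} once for each sparsity level. As a complement, we prove a lower bound for bounded signals under a local condition on the design. All three theorems allow any $\sigma$, a case left open in \citet{jana}.
\end{enumerate}

\subsection{Related literature}

\citet{malekian} found the minimax rate $(\max\{1,\sigma^4\}/n)^{2\beta/(2\beta+1)}$ for univariate $\beta$-smooth signals in model \eqref{eq:model}. The estimators studied here, and their rates for bounded $\sigma$, are due to \citet{jana}. The function class comes from \citet{kohler}, and the penalized selection layer from \citet{fangu}.

Our probabilistic technique is classical. Bounding a likelihood estimator through Hellinger affinities and a union bound goes back to \citet{barron}; see also \citet{kolaczyk} and \citet{zhang}. Upward rounding is a one-scale form of the bracketing used by \citet{wong}. \citet{yara} analyze DNN likelihood estimators in Hellinger distance for logistic regression. The parameter rounding in Lemma~\ref{lem:count} is standard \citep{schmidt}, Lemma~\ref{lem:column} is a hyperplane count in the spirit of \citet{cover}, and the lower bound uses Assouad's method \citep[Chapter 2]{tsybakov}.

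Approximation by networks that evaluate local Taylor polynomials was developed by \citet{yarotsky}, \citet{kohler}, \citet{lu} and \citet{fangu}, among others. \citet{nagler} gives a recent simplified account and a sharp uniform bound. That construction has separate modules for localization, interpolation, coefficient retrieval, monomials and smoothing across cell boundaries. We need a weaker statement, and obtain it by combining two known ideas. One is multiplication through binary digits, from \citet{liang}. The other is the storage of $m^2$ numbers in two layers of width $O(m)$; see \citet{shen}. Taking digits in a large base keeps the depth bounded and lets one identity do both jobs.

\subsection{Notations}

We often identify a function $f$ with the vector of values $f_i=f(\bx_i)$, and write $\|f\|_n^2=n^{-1}\sum_if_i^2$. The maximum norm of a vector is $\|\cdot\|_\infty$. Cubes are axis-parallel, $z_+=\max\{z,0\}$, and $\Tr_M$ clips each coordinate to $[-M,M]$. Throughout $n\ge2$, and the effective sample size is
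\[
n_\sigma=\frac{n}{(1+\sigma^2)^2}.
\]
The positive constants $c,C$ may change from line to line. They never depend on $n$, $\sigma$, the network width or the design points.

\subsection{Organization of our paper}

Section~\ref{sec:theory} gives the definitions and theorems. Section~\ref{sec:overview} states the three lemmas behind the main theorem. The appendices contain complete proofs.

\section{Theoretical contributions}\label{sec:theory}

\subsection{Definitions of the network class and the target functions}

\begin{definition}[Deep ReLU networks]
A network of depth $L$ and width $N$ is a composition of $L+1$ affine maps, with $z\mapsto z_+$ applied to each of the $N$ coordinates between consecutive maps. Its weights are the matrix entries and the biases. The class $\calG_k=\calG(L,k,1,N,M,B)$ consists of all such networks from $\R^k$ to $\R$ with weights in $[-B,B]$, followed by clipping to $[1/M,M]$.
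\end{definition}

\begin{definition}[Hierarchical compositions]
Let $r=\lceil\beta\rceil-1$. A function $G:\R^t\to\R$ is $(\beta,C_0)$-smooth if it is $r$ times continuously differentiable and
\[
|\partial^\alpha G(\bz)-\partial^\alpha G(\bz')|\le C_0\|\bz-\bz'\|_2^{\beta-r}\qquad\text{whenever }|\alpha|=r.
\]
Fix $C_0>0$ and a bounded set $\calP\subset[1,\infty)\times\mathbb N^+$. A \emph{component} is a $t$-variate $(\beta,C_0)$-smooth function with $(\beta,t)\in\calP$. The class $\calH(d,l,\calP)$ consists of the functions $G(h_1,\dots,h_t)$ on $\R^d$ in which $G$ is a component, and the $h_j$ are coordinates of $\bx$ if $l=1$, or members of $\calH(d,l-1,\calP)$ if $l\ge2$. The dimension-adjusted smoothness is $\gamma^*=\beta^*/d^*$, where $(\beta^*,d^*)$ minimizes $\beta/t$ over $\calP$.
\end{definition}

\subsection{Error upper bounds for the likelihood estimators}

\begin{assumption}\label{asmp:main}
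Fix constants $K\ge1$, $M>1$ and $c_1$.
\begin{itemize}
\item[(a)] The features lie in $[-K,K]^d$. The signal $f^*$ belongs to $\calH(d,l,\calP)$ and takes values in $[1/M,M]$ on this cube.
\item[(b)] We have $c_*\le L\le c_1$ and $n^{c_*}\le B\le n^{c_1}$. Here $c_*$ is the constant of Lemma~\ref{lem:approx}, which depends only on $l$ and $\calP$.
\end{itemize}
\end{assumption}

\begin{theorem}[Fixed dimension]\label{thm:main}
Let Assumption~\ref{asmp:main} hold with $d$ fixed, and let $\hat f$ minimize $\ell$ over $\calG_d$. For every width $N$ and every $\sigma\ge0$, with probability at least $1-n^{-N^2}$,
\begin{equation}\label{eq:bound}
\|\hat f-f^*\|_n^2\le C\left(N^{-4\gamma^*}+\frac{N^2\log n}{n_\sigma}\right).
\end{equation}
In particular, if $\sigma=O(1)$ and $N\asymp(n/\log n)^{1/(4\gamma^*+2)}$, then with probability at least $1-1/n$,
\begin{equation}\label{eq:rate}
\|\hat f-f^*\|_n^2=O\Bigl((\log n/n)^{\frac{2\gamma^*}{2\gamma^*+1}}\Bigr).
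\end{equation}
\end{theorem}

A member of $\calH(d,l,\calP)$ depends on a number of coordinates that is bounded in terms of $l$ and $\calP$. The next theorem therefore needs no separate sparsity hypothesis.

\begin{theorem}[Sparse high-dimensional features]\label{thm:sparse}
Let Assumption~\ref{asmp:main} hold with $d\le n^{c_0}$. For constants $c_2\ge13$ and $c_3>0$, take
\[
\Lambda=\log(ndN)+L\log(BN),\qquad \lambda=\frac{c_2\Lambda}{n},\qquad \tau^{-1}\ge c_3(BN)^{L+1}Ndn^3 .
\]
Write $f_\Theta(\bx)=f(\Tr_M(\Theta^\top\bx))$. Let $\hat f^\SPN$ be the function $f_\Theta$ given by a minimizer of
\[
\ell(f_\Theta)+\lambda\sum_{i,j}\min\{|\Theta_{ij}|/\tau,1\}
\qquad\text{over } f\in\calG_N,\ \Theta\in\R^{d\times N}.
\]
Then both conclusions of Theorem~\ref{thm:main} hold for $\hat f^\SPN$.
\end{theorem}

\begin{remark}[Comparison with the original statements]
Conclusion \eqref{eq:rate} for these two estimators is the content of Theorems 1 and 2 of \citet{jana}. The hypothesis $\gamma^*>1/2$ made there is not needed. The original proofs also require $L$, $\log B/\log n$ and $c_2$ to be large enough. The original covering argument for the sparse case restricts the entries of $\Theta$ to $[-B,B]$, whereas ours treats all $\Theta$, as in the statement. Our constants depend on $f^*$ only through $C_0$ and a bound on its components and their derivatives at the origin.
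\end{remark}

\subsection{Impossibility result for bounded signals}

\begin{assumption}\label{asmp:design}
Let $n_\sigma\ge1$ and $h=n_\sigma^{-1/(2\beta^*+d^*)}$. There is a set $\calJ$ of $d^*$ coordinates such that every cube of side $h$ contains at most $C_1nh^{d^*}$ of the projected features $\bx_{i,\calJ}$, counted with multiplicity. Here $C_1$ is a constant.
\end{assumption}

For example, the regular grid in $[0,1]^d$ qualifies when $d^*\le d\le2\beta^*+d^*$, because its spacing $n^{-1/d}$ is then at most $h$.

\begin{theorem}[Minimax lower bound]\label{thm:lower}
Fix $1/M\le f_{\min}<f_{\max}\le M$. Under Assumption~\ref{asmp:design},
\[
\inf_{\hat f}\ \sup_{\substack{f^*\in\calH(d,l,\calP)\\ f_{\min}\le f^*\le f_{\max}}}
\PP\Bigl[\|\hat f-f^*\|_n^2\ge c\,n_\sigma^{-\frac{2\gamma^*}{2\gamma^*+1}}\Bigr]\ge c .
\]
\end{theorem}

When $n_\sigma\ge\log n$, the bound \eqref{eq:bound} with $N\asymp(n_\sigma/\log n)^{1/(4\gamma^*+2)}$ matches this up to a logarithmic factor. The hypotheses differ from those of \citet[Theorem 3]{jana}; Remark~\ref{rmk:design} in Appendix~\ref{app:lower} explains why.

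\section{Proof overview of Theorem~\ref{thm:main} via Hellinger affinities}\label{sec:overview}

The first lemma does not involve networks. It says that if $g$ is close to the signal, then so is every member of a small class that fits the data as well as $g$. Put $Q=[1/M,M]^n$.

\begin{lemma}[Estimation error]\label{lem:lik}
Let $\calF\subset Q$ be covered by at most $e^H$ closed cubes of side $1/n$. Fix $f^*,g\in Q$ with $\|g-f^*\|_\infty\le\varepsilon\le1/(4M^3)$, and let $u>0$. Under \eqref{eq:model}, with probability at least $1-e^{-u}$, every $f\in\calF$ satisfies
\[
c\,n_\sigma\|f-f^*\|_n^2\le n\{\ell(f)-\ell(g)\}+4H+8u+C(1+n_\sigma\varepsilon^2).
\]
Here $c$ and $C$ depend only on $M$.
\end{lemma}

The other two lemmas supply $H$ and $g$.

\begin{lemma}[Number of networks]\label{lem:count}
Let Assumption~\ref{asmp:main}(b) hold, let $k\le N\le n$, and put $R=\max\{K,M\}$. On $[-R,R]^k$, every member of $\calG_k$ is $(2BN)^{L+1}$-Lipschitz for the maximum norm, and is uniformly within $1/(4n)$ of a member of a fixed list of at most $e^{CN^2\log n}$ functions.
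\end{lemma}

\begin{lemma}[Approximation error]\label{lem:approx}
There is $c_*\ge1$, depending only on $l$ and $\calP$, with the following property. Let Assumption~\ref{asmp:main}(a) hold, and suppose that $n\ge C$, $c_*\le N\le n$, $L\ge c_*$ and $B\ge n^{c_*}$. Then some $g\in\calG_d$ reads at most $c_*$ input coordinates and satisfies
\[
\max_i|g(\bx_i)-f^*(\bx_i)|\le CN^{-2\gamma^*}.
\]
The constant $C$ does not depend on $d$.
\end{lemma}

Since $\ell(\hat f)\le\ell(g)$, the likelihood term in Lemma~\ref{lem:lik} can be dropped at $f=\hat f$. What remains is $H/n_\sigma+\varepsilon^2$, which has the order of \eqref{eq:bound}. Appendix~\ref{app:main} proves the lemmas and records this last step.

\begin{thebibliography}{99}

\bibitem[Barron and Cover(1991)]{barron}
Barron, A. R. and Cover, T. M. (1991). Minimum complexity density estimation. \emph{IEEE Trans. Inform. Theory}, 37:1034--1054.

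\bibitem[Cover(1965)]{cover}
Cover, T. M. (1965). Geometrical and statistical properties of systems of linear inequalities with applications in pattern recognition. \emph{IEEE Trans. Electron. Comput.}, EC-14:326--334.

\bibitem[Fan and Gu(2024)]{fangu}
Fan, J. and Gu, Y. (2024). Factor augmented sparse throughput deep ReLU neural networks for high dimensional regression. \emph{J. Amer. Statist. Assoc.}, 119. arXiv:2210.02002.

\bibitem[Jana(2026)]{jana}
Jana, S. (2026). Minimax theory of likelihood-based deep learning for speckle regression. arXiv:2607.14064.

\bibitem[Kohler and Langer(2021)]{kohler}
Kohler, M. and Langer, S. (2021). On the rate of convergence of fully connected deep neural network regression estimates. \emph{Ann. Statist.}, 49:2231--2249.

\bibitem[Kolaczyk and Nowak(2004)]{kolaczyk}
Kolaczyk, E. D. and Nowak, R. D. (2004). Multiscale likelihood analysis and complexity penalized estimation. \emph{Ann. Statist.}, 32:500--527.

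\bibitem[Liang and Srikant(2017)]{liang}
Liang, S. and Srikant, R. (2017). Why deep neural networks for function approximation? In \emph{ICLR}. arXiv:1610.04161.

\bibitem[Lu et~al.(2021)]{lu}
Lu, J., Shen, Z., Yang, H., and Zhang, S. (2021). Deep network approximation for smooth functions. \emph{SIAM J. Math. Anal.}, 53:5465--5506.

\bibitem[Malekian et~al.(2025)]{malekian}
Malekian, R., Xing, H., and Maleki, A. (2025). Is speckle noise more challenging to mitigate than additive noise? arXiv:2409.16585.

\bibitem[Nagler(2026)]{nagler}
Nagler, T. (2026). Optimal approximation of smooth functions by ReLU neural networks. arXiv:2610.22693.

\bibitem[Schmidt-Hieber(2020)]{schmidt}
Schmidt-Hieber, J. (2020). Nonparametric regression using deep neural networks with ReLU activation function. \emph{Ann. Statist.}, 48:1875--1897.

\bibitem[Shen et~al.(2019)]{shen}
Shen, Z., Yang, H., and Zhang, S. (2019). Nonlinear approximation via compositions. \emph{Neural Networks}, 119:74--84.

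\bibitem[Tsybakov(2009)]{tsybakov}
Tsybakov, A. B. (2009). \emph{Introduction to Nonparametric Estimation}. Springer.

\bibitem[Wong and Shen(1995)]{wong}
Wong, W. H. and Shen, X. (1995). Probability inequalities for likelihood ratios and convergence rates of sieve MLEs. \emph{Ann. Statist.}, 23:339--362.

\bibitem[Yara and Terada(2024)]{yara}
Yara, A. and Terada, Y. (2024). Nonparametric logistic regression with deep learning. arXiv:2401.12482.

\bibitem[Yarotsky(2017)]{yarotsky}
Yarotsky, D. (2017). Error bounds for approximations with deep ReLU networks. \emph{Neural Networks}, 94:103--114.

\bibitem[Zhang(2006)]{zhang}
Zhang, T. (2006). From $\epsilon$-entropy to KL-entropy: Analysis of minimum information complexity density estimation. \emph{Ann. Statist.}, 34:2180--2210.

\end{thebibliography}

\appendices

\section{Proof of Theorem~\ref{thm:main}}\label{app:main}

\subsection{Controlling the estimation error: proof of Lemma~\ref{lem:lik}}

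Let $\PP_f$ and $p_f$ be the law and density of $\by=(y_1,\dots,y_n)$ when the signal is $f\in Q$. Then $n\{\ell(f)-\ell(g)\}=2\log(p_g/p_f)$. The log standard deviation $a(z)=\frac12\log(z^2+\sigma^2)$ satisfies
\[
\frac1{M(1+\sigma^2)}\le a'(z)=\frac1{z+\sigma^2/z}\le\frac M{1+\sigma^2}\qquad\text{on }[1/M,M].
\]
For $f,v\in Q$ and some $\kappa=\kappa(M)>0$, we have
\begin{align}
p_f&\le e^Mp_v\qquad\text{if } f_i\le v_i\le f_i+1/n\text{ for all }i,\label{eq:round}\\
\int\sqrt{p_vp_g}&=\prod_i\bigl\{\cosh(a(v_i)-a(g_i))\bigr\}^{-1/2}\le e^{-\kappa n_\sigma\|v-g\|_n^2},\label{eq:aff}\\
\int\frac{p_{f^*}^2}{p_g}&=\prod_i(1-\delta_i^2)^{-1/2}\le e^{4M^6n_\sigma\varepsilon^2},\qquad\text{where }\delta_i=\frac{(f_i^*)^2-g_i^2}{g_i^2+\sigma^2}.\label{eq:chi}
\end{align}
For \eqref{eq:round}, raising the variances increases the exponential factor of the density, and divides its prefactor by $\exp\sum_i\{a(v_i)-a(f_i)\}\le e^M$. The two equalities are Gaussian integrals. The inequality in \eqref{eq:aff} holds because $\log\cosh z\asymp z^2$ on bounded intervals. The one in \eqref{eq:chi} holds because $|\delta_i|\le2M^3\varepsilon/(1+\sigma^2)\le1/2$, so that $(1-\delta_i^2)^{-1/2}\le e^{\delta_i^2}$.

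Intersect the covering cubes with $Q$, and let $V$ be the set of top corners of the resulting boxes. Put $w=2u+4M^6n_\sigma\varepsilon^2$, and let $E$ be the event that
\[
\sqrt{p_v/p_g}\ge\exp\bigl(H+w-\kappa n_\sigma\|v-g\|_n^2\bigr)\qquad\text{for some }v\in V.
\]
Markov's inequality and \eqref{eq:aff} give $\PP_g(E)\le|V|e^{-H-w}\le e^{-w}$. The Cauchy--Schwarz inequality and \eqref{eq:chi} then give
\[
\PP_{f^*}(E)\le\Bigl(\PP_g(E)\int p_{f^*}^2/p_g\Bigr)^{1/2}\le e^{-u}.
\]
Suppose that $E$ does not occur. Take $f\in\calF$, and let $v$ be the top corner of a box containing it. By \eqref{eq:round},
\[
4\kappa n_\sigma\|v-g\|_n^2\le2\log\frac{p_g}{p_v}+4H+4w\le n\{\ell(f)-\ell(g)\}+2M+4H+4w .
\]
The lemma follows, since $\|f-f^*\|_n^2\le3(n^{-2}+\|v-g\|_n^2+\varepsilon^2)$. \qed

\subsection{Counting the networks: proof of Lemma~\ref{lem:count}}

Put $D=2BN\ge B(N+1)$. By induction, the outputs of layer $j$ are at most $RD^j$ in absolute value. Run two networks whose weights differ by at most $\eta$ on inputs at distance $e_0$. The distances between their layer outputs obey $e_j\le De_{j-1}+\eta RD^j$, so
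\[
e_{L+1}\le D^{L+1}\{e_0+(L+1)R\eta\}.
\]
Clipping does not increase this distance. The case $\eta=0$ is the Lipschitz bound. For the list, round each weight toward zero to a multiple of $\eta=\{4n(L+1)RD^{L+1}\}^{-1}$. There are at most $(L+1)N(N+1)$ weights, and each then has at most $n^C$ possible values. \qed

\subsection{Approximation error: proof of Lemma~\ref{lem:approx}}

Fix an integer $m$ with $2\le m\le n$. Call a map \emph{cheap} if, on the inputs where it is used, it agrees exactly with a network of depth $O(1)$, width $O(m)$ and weights at most $n^{O(1)}$ in absolute value. In this proof the constants in $O(\cdot)$ depend only on $l$ and $\calP$. Any other constant $C$ is at most $n$ once $n$ is large. The identity $z=z_+-(-z)_+$ carries a value through a layer. Hence $O(1)$ cheap maps, each with $O(m)$ outputs, remain cheap when run in sequence or in parallel.

\emph{Step 1: selection.} Let $j,j',p,p'$ range over $\{0,\dots,J-1\}$, where $J=O(m)$. If $|w_p|\le W=n^{O(1)}$ for all $p$, then
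\begin{equation}\label{eq:select}
w_j=-W+\sum_p\bigl(w_p+W-2W|j-p|\bigr)_+ ,
\end{equation}
because the terms with $p\ne j$ vanish. As $|z|=z_++(-z)_+$, the map $(j,w_0,\dots,w_{J-1})\mapsto w_j$ is cheap. This gives two cheap operations on numbers of size $n^{O(1)}$.
\begin{itemize}
\item \emph{Multiplication by a digit}, $(j,w)\mapsto jw$. Apply \eqref{eq:select} with $w_p=pw$.
\item \emph{Lookup in a fixed table}, $(j,j')\mapsto T_{jj'}$. Apply \eqref{eq:select} with $w_p=\sum_{p'}T_{pp'}(1-|j'-p'|)_+=T_{pj'}$.
\end{itemize}

\emph{Step 2: digits.} Consider a component $G$ with parameters $(\beta,t)$, and any $n$ points in $[-C,C]^t$. After an affine change of variables, the points lie in $[0,1/2]^t$. Put
\[
b=\lceil m^{1/t}\rceil\ge2,\qquad k=\lceil2\beta\rceil\ge2,\qquad \eta=\frac{b^{-k}}{3nt}.
\]
Shift all coordinates by a common amount in $[0,b^{-k}]$, so that each of the $nt$ coordinates is at distance at least $\eta$ from $b^{-k}\Z$. This is possible because each coordinate excludes a set of shifts of length $2\eta$. The points now lie in $[0,1)^t$, and we keep the name $G$ for the transformed function.

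The first base-$b$ digit of a coordinate $z$ is $\lfloor bz\rfloor=\sum_{p=1}^{b-1}\mathbf 1\{bz-p>0\}$, and
\[
\mathbf 1\{w>0\}=(w/\eta)_+-(w/\eta-1)_+\qquad\text{when }|w|\ge\eta .
\]
Repeating this with $bz-\lfloor bz\rfloor$ produces the later digits. At stage $q\le k$, each argument $w$ equals $b^qz$ minus an integer, so $|w|\ge\eta$ by the choice of shift. Thus the first $k$ digits of every coordinate are cheap.

\emph{Step 3: one component.} Let $\bz$ be one of the points, and let $\bar\bz$ be its truncation to $k$ digits. Read the first digits of its $t$ coordinates as one base-$b$ integer $j$, and the second digits as another integer $j'$. Both are below $b^t\le2^tm$. The pair $(j,j')$ labels the grid cube of side $b^{-2}$ that contains $\bz$ and $\bar\bz$. Expand the degree-$r$ Taylor polynomial of $G$ at the lowest corner of this cube into monomials. Its coefficients $T^\alpha_{jj'}$ are bounded by $C$. Define
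\[
\tilde G(\bz)=\sum_{|\alpha|\le r}T^\alpha_{jj'}\,\bar\bz^\alpha .
\]
Each summand is a table lookup followed by at most $r$ multiplications by coordinates of $\bar\bz$. Each of these is a linear combination of $k$ multiplications by a digit. So $\tilde G$ is cheap. Since $\beta\ge1$, $G$ is Lipschitz on bounded sets, and Taylor's theorem gives
\[
|\tilde G(\bz)-G(\bz)|\le|\tilde G(\bz)-G(\bar\bz)|+|G(\bar\bz)-G(\bz)|\le C(b^{-2\beta}+b^{-k})\le Cm^{-2\gamma^*}.
\]

\emph{Step 4: composition.} Write $f^*=G(h_1,\dots,h_t)$. By induction on $l$, there are cheap maps $\tilde h_j$ within $Cm^{-2\gamma^*}$ of $h_j$ at the design points; for $l=1$ take $\tilde h_j=h_j$. Apply Steps 2 and 3 to the $n$ bounded points $(\tilde h_1(\bx_i),\dots,\tilde h_t(\bx_i))$. As $G$ is Lipschitz on bounded sets, the cheap map $\tilde G(\tilde h_1,\dots,\tilde h_t)$ is within $Cm^{-2\gamma^*}$ of $f^*$ at the design points. It reads $O(1)$ coordinates of $\bx$.

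Choose $A\ge1$, depending only on $l$ and $\calP$, so that this network has depth at most $A$, width at most $Am$ and weights bounded by $n^A$, and reads at most $A$ coordinates. Take $c_*=2A$ and $m=\lfloor N/A\rfloor$. Pad the network to depth $L$ and width $N$, and clip its output to $[1/M,M]$. Clipping cannot increase the error. \qed

\subsection{Combining the results}\label{app:combine}

The left side of \eqref{eq:bound} is at most $M^2$, and $n_\sigma\le n$. After enlarging $C$, the bound is therefore trivial if $N$ is bounded or $N>n$. So let $N\le n$ exceed a large constant; in particular $N\ge d$.

Apply Lemma~\ref{lem:lik} to $\calF=\calG_d$ with $u=N^2\log n$. Lemma~\ref{lem:count} gives $H=CN^2\log n$, and Lemma~\ref{lem:approx} gives $g\in\calG_d$ with $\varepsilon=CN^{-2\gamma^*}\le1/(4M^3)$. Since $\ell(\hat f)\le\ell(g)$, we obtain \eqref{eq:bound}. Substituting the stated width gives \eqref{eq:rate}. \qed

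\section{Proof of Theorem~\ref{thm:sparse}}

The entries of $\Theta$ are unbounded, so they cannot be rounded to a finite grid. We count the truncated outputs of each column instead.

\begin{lemma}\label{lem:column}
Fix $\bz_1,\dots,\bz_n\in\R^s$ and an integer $q\ge1$. There is a list of at most $(4nq)^s$ vectors in $[-M,M]^n$ such that, for every $\theta\in\R^s$, the vector $(\Tr_M(\theta^\top\bz_i))_{i\le n}$ is within $M/q$ of one of them in the maximum norm.
\end{lemma}

\begin{proof}
Consider the hyperplanes $\{\theta:\theta^\top\bz_i=jM/q\}$, for $\bz_i\ne0$ and integers $|j|\le q$. There are fewer than $4nq$ of them. Let $F$ be the intersection of those containing $\theta$, with $F=\R^s$ if there are none. If some $\theta^\top\bz_i$ is not constant on $F$, then $F$ meets a further hyperplane. Move $\theta$ toward it along a segment in $F$, and stop at the first new hyperplane. This lowers $\dim F$. Repeat until every $\theta^\top\bz_i$ is constant on $F$.

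A value $\theta^\top\bz_i$ stays fixed once it reaches a level $jM/q$, so its truncation has moved by at most $M/q$. The final vector depends only on $F$. As $F$ is an intersection of at most $s$ of the hyperplanes, there are at most $(4nq)^s$ possibilities.
\end{proof}

As in Appendix~\ref{app:combine}, we may assume that $N\le n$ exceeds a large constant. Let $\calF_s$ be the set of functions $f_\Theta$ for which exactly $s$ entries of $\Theta$ have absolute value at least $\tau$. Put $\Gamma=(2BN)^{L+1}$ and $q=\lceil8nM\Gamma\rceil$. We modify $f_\Theta\in\calF_s$ in three steps, using Lemma~\ref{lem:count} to bound the change at the design points.
\begin{enumerate}
\item Set the other entries of $\Theta$ to zero. The change is at most $\Gamma\tau dK\le2^{L+1}K/(c_3n^3)\le1/(8n)$. The $s$ remaining entries have at most $(dN)^s$ possible sets of positions.
\item Apply Lemma~\ref{lem:column} to each column, restricted to its support. The change is at most $\Gamma M/q\le1/(8n)$. There are at most $(4nq)^s$ outcomes in total.
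\item Replace $f$ by a member of the list in Lemma~\ref{lem:count}. The change is at most $1/(4n)$.
\end{enumerate}
The total change is at most $1/(2n)$, and $dN\cdot4nq\le36Mn^2dN\Gamma\le e^{3\Lambda}$ for large $n$. Hence $\calF_s$ is covered by at most $e^{H_s}$ cubes of side $1/n$, where
\[
H_s=CN^2\log n+3s\Lambda .
\]

Next apply Lemma~\ref{lem:approx} to the features $\bx_i/K$ and the signal $f^*(K\,\cdot)$. The resulting network reads at most $c_*$ coordinates. Supply these through a matrix $\Theta$ with at most $c_*$ nonzero entries, each equal to $1/K$. No truncation occurs, because $M>1$. This gives a feasible $g$ with penalty at most $\lambda c_*$ and $\max_i|g_i-f_i^*|\le CN^{-2\gamma^*}$.

Apply Lemma~\ref{lem:lik} to each $\calF_s$, $s\ge0$, with $u=N^2\log n+s+1$. The failure probabilities sum to less than $n^{-N^2}$. If the minimizing matrix has $s$ entries of absolute value at least $\tau$, its penalty is at least $\lambda s$. Therefore $n\{\ell(\hat f^\SPN)-\ell(g)\}\le c_2\Lambda(c_*-s)$, and
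\[
c\,n_\sigma\|\hat f^\SPN-f^*\|_n^2\le s(12\Lambda+8-c_2\Lambda)+c_2c_*\Lambda+C\bigl(N^2\log n+n_\sigma N^{-4\gamma^*}\bigr).
\]
The first term is nonpositive, since $c_2\ge13$ and $\Lambda\ge8$. The second is at most $C\log n$, since $d\le n^{c_0}$. This proves \eqref{eq:bound} for $\hat f^\SPN$, and \eqref{eq:rate} follows. \qed

\section{Proof of Theorem~\ref{thm:lower}}\label{app:lower}

Fix a nonzero $C^\infty$ function $\varphi$ with compact support in $(0,1)^{d^*}$. For $u\in[0,1)^{d^*}$ and $j\in\Z^{d^*}$, put
\[
\varphi_j(\bx)=h^{\beta^*}\varphi(\bx_\calJ/h-u-j),\qquad w_j=\|\varphi_j\|_n^2,\qquad S=\sum_jw_j .
\]
The average of $S$ over $u$ is $h^{2\beta^*}\int\varphi^2$. Fix $u$ for which $S$ is at least this large, and keep only the finitely many $j$ with $w_j>0$. Assumption~\ref{asmp:design} gives $w_j\le Ch^{2\beta^*+d^*}=C/n_\sigma$.

For $\omega_j\in\{0,1\}$, let $f_\omega=(f_{\min}+f_{\max})/2+\sum_j\omega_j\varphi_j$. The bumps have disjoint supports, and the rescaling by $h$ preserves the H\"older constant of order $\beta^*$. After multiplying $\varphi$ by a small constant, every $f_\omega$ therefore takes values in $[f_{\min},f_{\max}]$ and lies in $\calH(d,l,\calP)$. For $l\ge2$, take the outer components to be affine in their first argument.

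If $\omega$ and $\omega'$ differ only at $j$, the identity in \eqref{eq:aff} and $\cosh z\le e^{z^2/2}$ give $\int\sqrt{p_{f_\omega}p_{f_{\omega'}}}\ge e^{-M^2n_\sigma w_j/4}$. By Cauchy--Schwarz,
\begin{equation}\label{eq:overlap}
\int\min\{p_{f_\omega},p_{f_{\omega'}}\}\ge\frac12\Bigl(\int\sqrt{p_{f_\omega}p_{f_{\omega'}}}\Bigr)^2\ge2\rho
\end{equation}
for a constant $\rho>0$. So when $\omega$ is uniformly distributed, any estimate of $\omega_j$ is wrong with probability at least $\rho$.

Given $\hat f$, let $\hat\omega$ minimize $\|\hat f-f_{\hat\omega}\|_n$. The variable
\[
\Delta=\|f_{\hat\omega}-f_\omega\|_n^2=\sum_jw_j\mathbf 1\{\hat\omega_j\ne\omega_j\}
\]
lies in $[0,S]$ and has mean at least $\rho S$. Hence $\Delta\ge\rho S/2$ with probability at least $\rho/2$. Since $\|\hat f-f_\omega\|_n^2\ge\Delta/4$ and $S\ge c\,n_\sigma^{-2\gamma^*/(2\gamma^*+1)}$, the theorem follows. \qed

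\begin{remark}[The design condition]\label{rmk:design}
As printed, Theorem 3 of \citet{jana} puts no upper bound on the signal. In that form it holds for every design. Indeed, the constant signals $\sqrt n$ and $\sqrt n+1$ have affinity at least $e^{-1/4}$, by the identity in \eqref{eq:aff}. As in \eqref{eq:overlap}, any estimator then has $\|\cdot\|_n$-error at least $1/2$, with probability at least $e^{-1/2}/4$, under one of them.

To match the upper bounds one needs bounded signals, and then global equidistribution of the design is not enough. Take $\sigma=1$, $l=1$, $\calP=\{(3/2,1)\}$ and the regular grid in $[0,1]^5$. The $[1/M,M]$-valued functions of a single coordinate form a class with $H=O(n^{1/5}\log n)$. By Lemma~\ref{lem:lik} with $g=f^*$, maximum likelihood over this class has squared error $O(n^{-4/5}\log n)$ with probability at least $1-1/n$. This is of smaller order than $n^{-2\gamma^*/(2\gamma^*+1)}=n^{-3/4}$. For this reason Assumption~\ref{asmp:design} is stated at the scale $h$.
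\end{remark}

\end{document}
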